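# Hessian Feedback in Random Perturbation: Wishart Limits and a Reflection of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian-aided random perturbation (HARP) draws perturbations whose covariance is the inverse of a running Hessian estimate, and it updates that estimate with the same perturbations. Its original analysis assumes that the covariance converges. We drop this assumption and determine the behavior of the feedback loop on strongly convex losses, for every differencing magnitude $c_k\propto k^{-\gamma}$ with $0<\gamma<1/2$. Under independent noise, the Hessian estimate is consistent if and only if $\gamma<1/4$. At $\gamma=1/4$ it has an inverse Wishart limit, and the iterate is not asymptotically normal. For $\gamma>1/4$ it collapses to zero, yet its rescaled inverse is asymptotically Wishart with mean proportional to the inverse Hessian. The collapse speeds up the iterate: up to a logarithm, HARP with exponent $\gamma$ converges as fast as with exponent $1/2-\gamma$. In particular, the single choice $\gamma=1/3$ gives error $O_P(k^{-1/3}\sqrt{\log k})$ under independent noise and $O_P(k^{-1/2})$ under common random numbers. With a fixed covariance, the same choice gives only $k^{-1/6}$ under independent noise.

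**Keywords:** stochastic approximation, simultaneous perturbation, Hessian estimation, Wishart distribution, common random numbers

## 1 Introduction

Stochastic approximation (SA) with zeroth-order (ZO) queries minimizes a loss by following finite-difference estimates of its gradient [1, 2]. The size of the differences is normally fixed in advance. In the HARP algorithm of Zhu [3], it depends on a Hessian estimate, which is in turn computed from those differences. This paper asks what that loop does, in particular when the differences are too small for the Hessian to be learned. It turns out that the Hessian estimate then fails in a way that enlarges the differences and improves the iterate.

The problem is
$$\min_{\theta\in\mathbb R^d}L(\theta)\equiv\mathbb E[\ell(\theta,\omega)],$$
where only noisy values $\ell(\theta,\omega)$ can be queried. The SA recursion is
$$\theta_{k+1}=\theta_k-a_k\hat g_k,\qquad \hat g_k=\frac{\ell_k^+-\ell_k^-}{2c_k}\,\hat H_k\Delta_k,\qquad \ell_k^\pm=\ell(\theta_k\pm c_k\Delta_k,\omega_k^\pm).\tag{1}$$
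Here $\hat H_k\succ0$ is the Hessian estimate, and $\Delta_k$ has mean zero and covariance $\hat H_k^{-1}$. As in [3], we consider two noise scenarios. In the IID scenario, every query has its own independent $\omega$. In the common random number (CRN) scenario, the queries of one iteration share their $\omega$.

### 1.1 Prior Work and Our Contribution

Simultaneous perturbation SA (SPSA) uses a fixed covariance. With $a_k\propto1/k$ and $c_k\propto k^{-\gamma}$, its error has order $k^{-\min(2\gamma,1/2-\gamma)}$ under IID noise [2] and $k^{-\min(2\gamma,1/2)}$ under CRN [4, 5]. The first scenario calls for $\gamma=1/6$, and the second for $\gamma\ge1/4$.

Second-order SPSA and its relatives [6, 7] estimate the Hessian with perturbations of a fixed law. The consistency condition of [6] amounts to $\gamma<1/4$. Zhu [3] feeds the estimate back into the covariance (see also the later version [8]). The limit theory in [3] *assumes* that $\hat H_k$ has a positive definite limit, and it obtains the same exponents as for SPSA.

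Covariance adaptation has also been analyzed for an evolution strategy on noise-free quadratics [9], and for a different update in convex bandits [10]. Recent optimal designs [11] and calibrated differences [12] use a separate pilot stage, so they contain no such loop.

We analyze the loop itself. The start is arbitrary, no projection or restart is added, and no boundedness or convergence of $\theta_k$ or $\hat H_k$ is assumed.

1. The iterate converges almost surely for every $\gamma\in(0,1/2)$, with a rate exponent that is symmetric about $\gamma=1/4$ (Theorem 1).
2. The convergence assumption of [3] holds exactly when $\gamma<1/4$. Otherwise the perturbation covariance is asymptotically Wishart (Theorem 2).
3. We find the limit law of the iterate in every regime (Theorems 3 and 3′). For each $\gamma>1/4$, the rate is polynomially faster than the one given by the existing theory.
4. One tuning attains the optimal exponents of both noise scenarios (Theorem 4 and Section 4.3).

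To our knowledge, these results are new. The diffusion that appears in the limit is known. Gautié, Bouchaud and Le Doussal [13] obtained it from a matrix Kesten recursion and found its inverse Wishart stationary law; see also [14, 15, 16]. Their recursion is positive definite by construction. That of HARP is not, and it is coupled with the iterate. The logarithm in our rate comes from a weak law for infinite means, of the kind Feller proved for the St. Petersburg game [17].

### 1.2 Notation Convention

**Matrix and vector operations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal P$ for the cone of positive definite matrices. The gradient and Hessian of $L$ are $g$ and $H$. The minimizer is $\theta^*$, and $H_*=H(\theta^*)$. The vector $L^{(3)}(\theta)[M]$ has entries $\sum_{j,l}\partial_i\partial_j\partial_lL(\theta)M_{jl}$.

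**Probability and SA conventions.** The history before iteration $k$ is $\mathcal F_k$, and $\mathbb E_k,\mathbb P_k$ are conditional on it. The error, bias and noise are
$$e_k=\theta_k-\theta^*,\qquad \beta_k=\mathbb E_k\hat g_k-g(\theta_k),\qquad \xi_k=\hat g_k-\mathbb E_k\hat g_k .$$
The Wishart law $\mathcal W_d(m,M)$ has density proportional to $(\det Z)^{(m-d-1)/2}e^{-\operatorname{tr}(M^{-1}Z)/2}$ on $\mathcal P$. Its mean is $mM$.

**Miscellaneous notation.** The letter $C$ denotes deterministic constants that may change from line to line. For $p>0$, let
$$\operatorname{Av}_{n,p}(x_k)=\sum_{k\le n}\frac pk\Big(\frac kn\Big)^px_k .$$
The case $p=1$ is the ordinary average.

## 2 Motivation and Description of the Feedback Loop

### 2.1 Motivation Behind the Reflection

This subsection is heuristic. Take $d=1$, noise variance $\sigma^2$, Hessian weight $w_k\propto1/k$, and differencing magnitudes $c_k,\tilde c_k\propto k^{-\gamma}$.

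HARP multiplies both of its perturbations by $\hat H_k^{-1/2}$. The noise in a second difference quotient is therefore proportional to $\hat H_k$. One update changes the estimate by a *relative* error of variance
$$h_k=\Big(\frac{\sigma w_k}{c_k\tilde c_k}\Big)^2.\tag{2}$$
This lowers $\log\hat H_k$ by about $h_k/2$ on average, while the signal changes it by $w_k(H_*/\hat H_k-1)$. If $\gamma>1/4$, then $h_k\gg w_k$, and the two effects balance when $\hat H_k/H_*$ has order
$$s_k=\frac{w_k}{h_k}=\frac{c_k^2\tilde c_k^2}{\sigma^2w_k}\propto k^{1-4\gamma}.\tag{3}$$
The queries then lie at a distance of order $c_k/\sqrt{s_k}\propto k^{-(1/2-\gamma)}$ from $\theta_k$. So a user who asks for smaller differences receives larger ones.

### 2.2 Algorithm Description

We study Algorithm 1 of [3], with the positive definite mapping suggested there.

**Algorithm 1 (HARP).** Fix any $\theta_1$ and any symmetric $\bar H_1$. For $k=1,2,\dots$:

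1. Set $\hat H_k=(\bar H_k^2+\varepsilon_kI)^{1/2}$.
2. Draw $u_k,\tilde u_k$, and set $\Delta_k=\hat H_k^{-1/2}u_k$ and $\tilde\Delta_k=\hat H_k^{-1/2}\tilde u_k$.
3. Query $\ell_k^\pm$ and compute $\theta_{k+1}$ by (1).
4. Query $\tilde\ell_k^\pm=\ell(\theta_k\pm c_k\Delta_k+\tilde c_k\tilde\Delta_k,\tilde\omega_k^\pm)$, and put $\bar\ell_k=\tilde\ell_k^+-\ell_k^+-\tilde\ell_k^-+\ell_k^-$.
5. With $S_k=(u_k\tilde u_k^T+\tilde u_ku_k^T)/2$, update
$$\bar H_{k+1}=(1-w_k)\bar H_k+w_kG_k,\qquad G_k=\frac{\bar\ell_k}{2c_k\tilde c_k}\hat H_k^{1/2}S_k\hat H_k^{1/2}.$$

## 3 Performance Metric

### 3.1 Convergence Mode

For the iterate we use almost sure (a.s.) convergence. For the Hessian estimate we also need convergence in distribution, written $\Rightarrow$, because its relative fluctuations need not die out.

### 3.2 Rate of Convergence

Following [3], the rate is the order of $e_k$ in probability. We will express it through
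$$\gamma_*=\min(\gamma,\tfrac12-\gamma),\qquad \rho=\min(2\gamma_*,\tfrac12-\gamma_*).\tag{4}$$
Under uniform integrability, this order is also that of the root-mean-squared (RMS) error. Remark 1 shows that for HARP the two can differ by a power of $k$.

## 4 Convergence Result

All proofs are in Appendix A.

### 4.1 IID Scenario

#### 4.1.1 Order of Bias and Variance

**Assumption A.1 (Loss Function).** $L$ is three times continuously differentiable and $L^{(3)}$ is bounded. There are $0<\lambda_-\le\lambda_+$ with $\lambda_-I\preceq H(\theta)\preceq\lambda_+I$ for all $\theta$.

**Assumption A.2 (Perturbation).** The vectors $u_k,\tilde u_k$ are uniform on the sphere of radius $\sqrt d$. They are independent of each other and of $\mathcal F_k$.

**Assumption A.3 (IID).** The four $\omega$'s of iteration $k$ are independent draws, independent of $(\mathcal F_k,u_k,\tilde u_k)$. For every $p\ge1$, $\sup_\theta\mathbb E|\ell(\theta,\omega)-L(\theta)|^p<\infty$. The variance $\sigma^2(\theta)=\operatorname{Var}\ell(\theta,\omega)$ is uniformly continuous and bounded away from zero. We write $\sigma=\sigma(\theta^*)$.

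**Assumption A.4 (Stepsize).** The gains are
$$a_k=a/k,\quad w_k=w/k,\quad c_k=ck^{-\gamma},\quad\tilde c_k=\tilde ck^{-\gamma},\quad\varepsilon_k=\varepsilon k^{-2\nu},$$
with positive coefficients, and
$$0<\gamma<\tfrac12,\qquad\max(0,4\gamma-1)<\nu<2\gamma,\qquad a_*\equiv a\lambda_{\min}(H_*)>\tfrac12 .$$

**Discussion on A.4.** The range of $\gamma$ is the whole range that [3] allows for $a_k\propto1/k$. The interval for $\nu$ is never empty. The bound $\nu<2\gamma$ keeps all queries within $Cr_k$ of $\theta_k$, where $r_k=k^{\nu/2-\gamma}\to0$. The bound $\nu>4\gamma-1$ makes the floor $\sqrt{\varepsilon_k}$ negligible compared with $s_k$. None of the limits below depends on $\varepsilon$ or $\nu$.

**Lemma 1.** *Under A.1–A.4,*
$$\|\beta_k\|\le Cc_k^2\|\hat H_k^{-1}\|\le Cr_k^2,\qquad(\mathbb E_k\|\hat g_k\|^4)^{1/2}\le C(1+\|e_k\|^2)\|\hat H_k\|/c_k^2,\tag{5}$$
$$\lambda_-I\preceq\mathbb E_kG_k\preceq\lambda_+I,\qquad\|\mathbb E_kG_k-H(\theta_k)\|\le Cr_k.\tag{6}$$
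*On the event $\{\theta_k\to\theta^*\}$,*
$$\beta_k=\frac{d\,c_k^2}{2(d+2)}\Big(L^{(3)}(\theta^*)[\hat H_k^{-1}]+o(\|\hat H_k^{-1}\|)\Big),\qquad\mathbb E_k\xi_k\xi_k^T=\frac{\sigma^2}{2c_k^2}\Big(\hat H_k+o(\|\hat H_k\|)\Big).\tag{7}$$

#### 4.1.2 Almost Sure Convergence

**Theorem 1 (Almost Sure Convergence).** *Under A.1–A.4, almost surely, $\bar H_k\succ0$ for all large $k$, and $k^{\rho'}(\theta_k-\theta^*)\to0$ for every $\rho'<\rho$, where $\rho$ is given by (4).*

#### 4.1.3 Asymptotic Distribution

For $\gamma\ge1/4$, let $Y_k=\bar H_k/s_k$ and $\hat Y_k=\hat H_k/s_k$, with $s_k$ as in (3). Let $\kappa=\lim s_k$. Thus $\kappa=c^2\tilde c^2/(\sigma^2w)$ if $\gamma=1/4$, and $\kappa=0$ if $\gamma>1/4$.

**Theorem 2 (Hessian Estimate).** *Assume A.1–A.4.*

*(i) If $\gamma<1/4$, then $\bar H_k\to H_*$ and $\hat H_k\to H_*$ a.s.*

*(ii) If $\gamma\ge1/4$, then*
$$s_k\hat H_k^{-1}\Rightarrow\mathcal W_d\big(d+1+4\kappa,\ (4H_*)^{-1}\big).$$
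*In particular, $\hat H_k$ is inconsistent, and it tends to zero in probability if $\gamma>1/4$.*

*(iii) If $\gamma>1/4$, then for every $p>0$, in probability,*
$$\operatorname{Av}_{n,p}(\hat Y_k^{-1})\to\frac{d+1}4H_*^{-1},\qquad\frac{\operatorname{Av}_{n,p}(\hat Y_k)}{\log n}\to2(4\gamma-1)H_* .$$

The two averages in (iii) govern the bias and the variance in (7). The second needs a logarithm because the limit law of $\hat Y_k$ has infinite mean.

Define the bias level $b_k$ and the variance level $v_k$ by
$$(b_k,v_k)=\begin{cases}\Big(c_k^2,\ \dfrac{\sigma^2}{2c_k^2}\Big),&\gamma<1/4,\\[3mm]\Big(\dfrac{(d+1)\sigma^2w_k}{4\tilde c_k^2},\ \dfrac{(4\gamma-1)\tilde c_k^2\log k}{w_k}\Big),&\gamma>1/4.\end{cases}$$

**Theorem 3 (Asymptotic Normality).** *Assume A.1–A.4 and $\gamma\ne1/4$. Then*
$$\theta_k-\theta^*=b_k\mu_k+\sqrt{v_k/k}\;\zeta_k,$$
*where $\mu_k\to\mu$ in probability, $\zeta_k\Rightarrow\mathcal N(0,B)$, and*
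$$\mu=-\frac{ad}{2(d+2)}(aH_*-2\gamma_*I)^{-1}L^{(3)}(\theta^*)[H_*^{-1}],\qquad B=a^2H_*\big(2aH_*-(1-2\gamma_*)I\big)^{-1}.$$

For $1/6\le\gamma<1/4$, this is the limit law of [3], now without an assumption on $\hat H_k$. For $\gamma>1/4$, the coefficient $c$ disappears altogether, and the noise level $\sigma$ moves from the variance to the bias.

The critical case involves the diffusion
$$dY=(H_*-\kappa Y)\,dt+Y^{1/2}\,dW\,Y^{1/2}\tag{8}$$
on $\mathcal P$. Here $W$ is standard Brownian motion in the space of symmetric matrices with the Frobenius inner product.

**Theorem 3′ (Critical Exponent).** *Assume A.1–A.4 and $\gamma=1/4$. Let $Y(\cdot)$ be a stationary solution of (8), and let $\Gamma=aH_*-I/4$. Then $k^{1/4}(\theta_k-\theta^*)$ converges in distribution to a mixture of centered normal laws with random covariance*
$$\mathbf B=\frac{a^2\tilde c^2}{2w}\int_0^\infty e^{-t\Gamma}\,Y(wt/\kappa)\,e^{-t\Gamma}\,dt .$$
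*This limit is not normal.*

**Remark 1.** The improvement for $\gamma>1/4$ holds almost surely and in distribution, but not in mean square. For quadratic $L$ and every $\gamma$, we have $\mathbb E\bar H_k\to H_*$ and $\mathbb E\|e_k\|^2\ge k^{2\gamma-1}/C$ for large $k$. When $\gamma>1/4$, both expectations are carried by events of vanishing probability.

### 4.2 CRN Scenario

**Assumption A.3′ (CRN).** The four queries of iteration $k$ share one draw $\omega_k$, independent of $(\mathcal F_k,u_k,\tilde u_k)$. The function $\ell(\cdot,\omega)-L(\cdot)$ has continuous first and second derivatives, bounded uniformly in $\theta$ and $\omega$.

**Theorem 4.** *Assume A.1, A.2, A.3′ and A.4, with $\gamma>1/4$ and $\nu<1/2$. Then $\hat H_k\to H_*$ and $\theta_k\to\theta^*$ a.s., and $\theta_k-\theta^*=O_P(k^{-1/2})$.*

This rate is stated in [3] under the assumption that $\hat H_k$ converges. Theorem 4 proves that assumption, for gains at which it fails under IID noise.

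### 4.3 Comparison Between HARP and SPSA

Under IID noise, the orders of $\theta_k-\theta^*$ are as follows. They are exact when the bias vector is nonzero.

| Range of $\gamma$ | Fixed covariance | HARP | Behavior of $\hat H_k$ |
|---|---|---|---|
| $(0,1/6]$ | $k^{-2\gamma}$ | $k^{-2\gamma}$ | consistent |
| $(1/6,1/4)$ | $k^{\gamma-1/2}$ | $k^{\gamma-1/2}$ | consistent |
| $1/4$ | $k^{-1/4}$ | $k^{-1/4}$ | inverse Wishart limit |
| $(1/4,1/3]$ | $k^{\gamma-1/2}$ | $k^{-\gamma}\sqrt{\log k}$ | collapses |
| $(1/3,1/2)$ | $k^{\gamma-1/2}$ | $k^{2\gamma-1}$ | collapses |

For losses with a bounded third derivative, the minimax exponent under IID noise is $1/3$ [18]. HARP reaches this exponent twice, at $\gamma=1/6$ and at $\gamma=1/3$.

The second point is also admissible under CRN. With $\gamma=1/3$ and any $\nu\in(1/3,1/2)$, Theorems 3 and 4 give
$$\theta_k-\theta^*=\begin{cases}O_P(k^{-1/3}\sqrt{\log k}),&\text{IID noise},\\O_P(k^{-1/2}),&\text{CRN noise}.\end{cases}$$
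With a fixed covariance, every $\gamma$ that achieves $k^{-1/2}$ under CRN gives at best $k^{-1/4}$ under IID noise. One could test the noise first and then choose $\gamma$. HARP makes the adjustment by itself.

## 5 Numerical Illustration

We evaluate the limit laws in closed form; no simulation is reported.

**A scalar problem.** Let $L(\theta)=\theta^2/2$, with additive $\mathcal N(0,\sigma^2)$ noise and $a=w=c=\tilde c=1$. For $\gamma=1/4$ and $\sigma=1$, Theorem 2 gives $\hat H_k\Rightarrow4/\chi_6^2$. For $\gamma=1/3$ and every $\sigma>0$,
$$\mathbb P(\sigma^2k^{1/3}\hat H_k\le x)\to e^{-2/x}\quad(x>0),\qquad\frac{k^{1/3}\theta_k}{\sqrt{\log k}}\Rightarrow\mathcal N(0,1/4).$$
SPSA with the same gains has $k^{1/6}\theta_k\Rightarrow\mathcal N(0,3\sigma^2/10)$.

**An ill-conditioned problem.** For $\gamma>1/4$, the whitened covariance $s_kH_*^{1/2}\hat H_k^{-1}H_*^{1/2}$ has a limit $Z$ with density proportional to $e^{-2\operatorname{tr}Z}$ on $\mathcal P$. Shifting $Z$ by $xI$ shows that $\mathbb P(\lambda_{\min}(Z)>x)=e^{-2dx}$. The law of $Z$ does not involve $H_*$. So the collapsed estimate still captures the shape of $H_*$, up to a random distortion that depends only on $d$.

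## 6 Concluding Remarks

Feeding a Hessian estimate into the perturbation covariance makes the noise in that estimate multiplicative. Below $\gamma=1/4$ this has no asymptotic effect. Above $\gamma=1/4$ it sets the scale of the perturbations and reflects the convergence rate.

We have not treated:

1. gains $a_k,w_k$ that decay more slowly than $1/k$;
2. non-spherical perturbations, or floors with $\nu\ge2\gamma$;
3. losses that are only locally strongly convex;
4. modifications of the update that would remove the logarithm and carry the improvement over to the RMS error.

## Appendix A. Supplementary Proofs

We use four standard facts.

**(F1) Almost supermartingales** [19]. Let $U_k,\alpha_k,\alpha_k'$ be nonnegative and adapted. If $\mathbb E_kU_{k+1}\le U_k+\alpha_k(1+U_k)-\alpha_k'$ and $\sum\alpha_k<\infty$ a.s., then a.s. $U_k$ converges and $\sum\alpha_k'<\infty$.

**(F2) Martingale limit theorem** [20, Cor. 3.1]. Consider an array of martingale differences for a common filtration. Suppose that, in probability, the summed conditional covariances tend to a constant $B$ and the summed conditional fourth moments tend to zero. Then the row sums converge to $\mathcal N(0,B)$. If the summed conditional covariances are only $O_P(1)$, then the row sums are $O_P(1)$, by stopping and Chebyshev's inequality.

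**(F3) Diffusion approximation** ([21, Thm. 7.4.1], localized to compact sets). Consider an SDE with smooth coefficients on an open set $\mathcal O$, with drift $\mathsf b$ and covariance $\mathsf a$, whose solutions stay in $\mathcal O$ for all time. Let $x_k$ be adapted, with increments $D_k=x_{k+1}-x_k$. Let $h_k\to0$ and $\sum h_k=\infty$. Suppose that for each compact $\mathcal K\subset\mathcal O$, the quantities
$$h_k^{-1}\mathbb E_kD_k-\mathsf b(x_k),\qquad h_k^{-1}\mathbb E_kD_kD_k^T-\mathsf a(x_k),\qquad h_k^{-1}\mathbb E_k\|D_k\|^4,$$
multiplied by $\mathbb 1\{x_k\in\mathcal K\}$, tend to zero a.s. If $j_n\to\infty$ and $x_{j_n}$ has a limit law on $\mathcal O$, then the path $(x_k)_{k\ge j_n}$, with time steps $h_k$, converges in law to the solution with that initial law. An $\mathcal F_{j_n}$-measurable variable may be included as an extra, constant coordinate.

**(F4) Ergodicity.** On a complete connected Riemannian manifold, let $\pi$ be a probability measure with a smooth positive density. The diffusion generated by half the $\pi$-weighted Laplacian does not explode, is reversible for $\pi$, and has a smooth positive transition density [22]. Its law tends to $\pi$ in total variation by Doob's theorem, uniformly over compact sets of starting points by Dini's theorem.

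Theorem 2 is proved before Theorem 1.

### A.1 One-step estimates and the iterate

**Proof of Lemma 1.** Since $\|\hat H_k^{-1}\|\le\varepsilon_k^{-1/2}$, all queries lie within $Cr_k$ of $\theta_k$. Let $u',\tilde u'$ be independent and uniform in the ball of radius $\sqrt d$. Their covariance is $\frac d{d+2}I$. The divergence theorem gives $\mathbb E[F(u_k)u_k]=\mathbb E\nabla F(u')$, as in [23]. Applying it once and twice yields
$$\mathbb E_k\hat g_k=\mathbb E_k\,g(\theta_k+c_k\hat H_k^{-1/2}u'),\qquad\mathbb E_kG_k=\mathbb E_kH\big(\theta_k+\hat H_k^{-1/2}(c_ku'+\tilde c_k\tilde u')\big).$$
The second identity proves (6). Taylor expansion of the first proves the claims on $\beta_k$.

Next, $\ell_k^+-\ell_k^-$ is the sum of a term $O(r_k(1+\|e_k\|))$ and a noise term. Given $(\mathcal F_k,u_k,\tilde u_k)$, the noise term has mean zero, variance $2\sigma^2(\theta_k)+o(1)$, and bounded moments. Since $\hat g_k=(2c_k)^{-1}(\ell_k^+-\ell_k^-)\hat H_k^{1/2}u_k$, the remaining claims follow. ∎

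The noise-free part of $\bar\ell_k/(2c_k\tilde c_k)$ equals $\Delta_k^TM\tilde\Delta_k$, where $M$ is an average of Hessians. Hence
$$\frac{\bar\ell_k}{2c_k\tilde c_k}=O(k^\nu)+\frac{\eta_k}{2c_k\tilde c_k}.\tag{9}$$
Given $(\mathcal F_k,u_k,\tilde u_k)$, the variable $\eta_k$ has mean zero, variance $4\sigma^2(\theta_k)+o(1)$, and bounded moments. Both error terms have deterministic bounds. By induction, $\theta_k$ and $\bar H_k$ have finite moments of all orders for each fixed $k$.

**Lemma 2.** *Assume A.1, A.4 and (5).*

*(i) If $\sum k^{2\gamma-2}\|\hat H_k\|<\infty$ a.s., then $e_k\to0$ a.s.*

*(ii) Suppose in addition that $\rho_0\in(0,1/2]$ and that, for every $\rho'<\rho_0$,*
$$\sum_k\big(k^{\rho'-1}\|\beta_k\|+k^{2\rho'-2}\,\mathbb E_k\|\hat g_k\|^2\big)<\infty\quad\text{a.s.}\tag{10}$$
*Then a.s. $k^{\rho'}e_k\to0$ for every $\rho'<\rho_0$, and*
$$e_{n+1}=-a\sum_{k\le n}\frac1k\Big(\frac kn\Big)^{aH_*}(\beta_k+\xi_k)+o(n^{-\rho_0}).\tag{11}$$

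**Proof.** We have
$$\mathbb E_k\|e_{k+1}\|^2\le\|e_k\|^2-2a_ke_k^Tg(\theta_k)+2a_k\|e_k\|\|\beta_k\|+a_k^2\mathbb E_k\|\hat g_k\|^2.\tag{12}$$
By (5) and (F1), $\|e_k\|$ converges and $\sum a_k\lambda_-\|e_k\|^2<\infty$. This proves (i).

For (ii), put $U_k=k^{2\rho'}\|e_k\|^2$ and multiply (12) by $(k+1)^{2\rho'}$. Since $e_k\to0$ and $a_*>\rho'$, the first two terms on the right sum to at most $U_k$ for all large $k$. The other two are at most $C(1+U_k)$ times the summand in (10). By (F1), $U_k$ is a.s. bounded. Since $\rho'<\rho_0$ is arbitrary, $k^{\rho'}e_k\to0$.

Finally,
$$e_{k+1}=(1-1/k)^{aH_*}e_k-\frac ak\Big(\beta_k+\xi_k+O(\|e_k\|^2+\|e_k\|/k)\Big).$$
Iterate this, taking $\rho_0/2<\rho'<\rho_0$. The remainders contribute $O\big(\sum_{k\le n}k^{-1-2\rho'}(k/n)^{a_*}\big)=o(n^{-\rho_0})$. ∎

**Proof of Theorem 2(i).** By (9), $\mathbb E_k\|G_k\|_F^2\le Ck^{4\gamma}(1+\|\bar H_k\|_F^2)$. Convexity and (6) give, for large $k$,
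$$\mathbb E\|\bar H_{k+1}\|_F^2\le(1-w_k+Ck^{4\gamma-2})\,\mathbb E\|\bar H_k\|_F^2+Cw_k .$$
Since $4\gamma<1$, these moments are bounded. Lemma 2(i) gives $\theta_k\to\theta^*$, so $\mathbb E_kG_k\to H_*$.

The martingale $\sum w_k(G_k-\mathbb E_kG_k)$ is bounded in $L^2$. Its tails $R_k=\sum_{i\ge k}w_i(G_i-\mathbb E_iG_i)$ therefore tend to zero a.s. The sequence $X_k=\bar H_k-H_*+R_k$ satisfies $X_{k+1}=(1-w_k)X_k+o(w_k)$, so it tends to zero. ∎

### A.2 Stability of the rescaled recursion

In this subsection and the next, $\gamma\ge1/4$. Indices exceed a sufficiently large deterministic constant, and the error terms in one-step estimates have deterministic bounds.

We have $\hat Y_k=(Y_k^2+\delta_k^2I)^{1/2}$, where $\delta_k=\sqrt{\varepsilon_k}/s_k$. Both $\delta_k$ and $h_k$ decay as powers of $k$, and $t_n\equiv\sum_{k\le n}h_k\to\infty$. Define $\kappa_k$, $A_k$ and $\varsigma_k$ by
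$$1-\kappa_kh_k=\frac{s_k}{s_{k+1}}(1-w_k),\qquad A_k=\frac{s_k}{s_{k+1}}\mathbb E_kG_k,\qquad\varsigma_k=\frac{\sigma^2(\theta_k)}{\sigma^2}.$$
Then $\kappa_k\to\kappa$ and $\lambda_-I\preceq A_k\preceq2\lambda_+I$. Also, $\varsigma_k$ lies in a fixed interval $[\varsigma_-,\varsigma_+]\subset(0,\infty)$. The Hessian update becomes
$$Y_{k+1}=Y_k+\hat Y_k^{1/2}N_k\hat Y_k^{1/2},\qquad N_k=\frac{s_k}{s_{k+1}}\frac{w_k\bar\ell_k}{2c_k\tilde c_k}S_k-\kappa_kh_k\hat Y_k^{-1}Y_k,$$
and it satisfies
$$\mathbb E_kY_{k+1}-Y_k=h_k(A_k-\kappa_kY_k).\tag{13}$$

Since $\nu<2\gamma$, we have $w_kk^\nu=o(\sqrt{h_k})$. So (9) and A.2 give, for real symmetric $M$, complex symmetric $Q$, and $p\ge1$,
$$\mathbb E_k(\operatorname{tr}MN_k)^2=h_k(\varsigma_k+o(1))\|M\|_F^2,\qquad\mathbb E_k\|N_k\|^p\le C_ph_k^{p/2},\tag{14}$$
$$\mathbb E_k\operatorname{tr}(QN_kQN_k)=\tfrac12h_k\varsigma_k\big[\operatorname{tr}Q^2+(\operatorname{tr}Q)^2\big]+o(h_k)\|Q\|^2.\tag{15}$$

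The next lemma shows that the noise alone keeps $Y_k$ tight, whatever the signs of its eigenvalues.

**Lemma 3.** *With $q=1/(16(d+1))$, we have $\sup_k\mathbb E\|Y_k\|^q<\infty$.*

**Proof.** Let
$$V(Y)=\int_1^\infty\log\det(I+Y^2/x^2)\,x^{q-1}dx .$$
The ratio $(1+V(Y))/(1+\|Y\|^q)$ is bounded above and away from zero.

Drop the index on $Y_k,\hat Y_k,N_k$, and put $Q_x=\hat Y(Y+\mathrm ixI)^{-1}$. For $x\ge1\ge\delta_k$, we have $\|Q_x\|\le\min(1,\|\hat Y\|/x)$. Hence
$$\int_1^\infty\|Q_x\|\,x^{q-1}dx\le C(1+\|Y\|^q).$$
One step changes the log-determinant in $V$ by $2\log|\det(I+Q_xN)|$. Therefore
$$V(Y_{k+1})-V(Y)=\int_1^\infty\operatorname{Re}\big[2\operatorname{tr}(Q_xN)-\operatorname{tr}(Q_xNQ_xN)\big]x^{q-1}dx+O\big((1+\|Y\|^q)\|N\|^3\big).$$
For $\|N\|\le1/2$, this follows from the series of the logarithm. For $\|N\|>1/2$, every term is itself bounded by the stated remainder.

By (13) and $\kappa_k\to\kappa\ge0$,
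$$\operatorname{Re}\mathbb E_k\operatorname{tr}(Q_xN)=h_k\operatorname{tr}\big[Y(Y^2+x^2I)^{-1}(A_k-\kappa_kY)\big]\le h_k\big(C/x+o(1)\|Q_x\|\big).$$
For the second-order term, we use (15) and
$$\operatorname{Re}\big[\operatorname{tr}Q_x^2+(\operatorname{tr}Q_x)^2\big]\ge\|\operatorname{Re}Q_x\|_F^2-(d+1)\|\operatorname{Im}Q_x\|_F^2 .$$
Let $y$ be an eigenvalue of $Y$, and let $\hat y=(y^2+\delta_k^2)^{1/2}$.

- The corresponding eigenvalue of $\operatorname{Re}Q_x$ is $\hat yy/(y^2+x^2)$. Its modulus is at least $1/2$ for $x\le|y|$. So its square integrates against $x^{q-1}dx$ to at least $(|y|^q-1)/(4q)=4(d+1)(|y|^q-1)$.
- The corresponding eigenvalue of $\operatorname{Im}Q_x$ has modulus $\hat yx/(y^2+x^2)\le\min(x/\hat y,\hat y/x)$. So its square integrates to at most $2\hat y^q\le2(1+|y|^q)$.

Combining these estimates gives, for large $k$,
$$\mathbb E_kV(Y_{k+1})-V(Y_k)\le h_k(C-\varsigma_-\|Y_k\|^q)\le h_k\big(C-V(Y_k)/C\big).$$
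Thus $\mathbb EV(Y_k)$ is bounded. ∎

Let $\tau_j$ be the first $k\ge j$ at which either $Y_k\not\succeq\sqrt{\delta_k}\,I$, or $k>j$ and $\|N_{k-1}\|>1/2$. For $j\le k<\tau_j$,
$$Y_k\preceq\hat Y_k\preceq\sqrt{1+\delta_k}\,Y_k,\qquad Y_{k+1}=Y_k^{1/2}(I+N_k')Y_k^{1/2}\quad\text{with }\|N_k'\|\le\sqrt2\|N_k\|.\tag{16}$$

**Lemma 4.** *We have $\mathbb P(\tau_j=\infty)\to1$ as $j\to\infty$. For each large $j$ and each $p\ge1$,*
$$\sup_{k\ge j}\mathbb E\big[(\|Y_k^{-1}\|^p+\operatorname{tr}\bar H_k)\mathbb 1\{k<\tau_j\}\big]<\infty .$$
*Almost surely, $\|\hat H_k\|=O(\log^2k)$, and $\|\hat Y_k^{-1}\|=O(k^p)$ for every $p>0$.*

**Proof.** *Step 1: staying positive definite.* Let $j\le k<\tau_j$ and $z_k=\operatorname{tr}Y_k^{-1}$. Expanding $(I+N_k')^{-1}$ in (16) gives
$$z_{k+1}^p\mathbb 1\{\|N_k\|\le\tfrac12\}=z_k^p-pz_k^{p-1}\operatorname{tr}\big[Y_k^{-2}(Y_{k+1}-Y_k)\big]+O(z_k^p\|N_k\|^2).$$
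This also holds when $\|N_k\|>1/2$, since the remainder then dominates the other terms. By (13) and (14), for $k$ large in terms of $p$, the conditional mean of the left side is at most
$$z_k^p+h_k\big(C_pz_k^p-p\lambda_-z_k^{p+1}/d\big)\le(1-h_k)z_k^p+C_ph_k.\tag{17}$$
Since $z_k\le d\delta_k^{-1/2}$ before $\tau_j$, iterating (17) proves the moment bound on $Y_k^{-1}$.

If $\tau_j=k>j$ and $\|N_{k-1}\|\le1/2$, then $Y_k\succ0$ and $z_k>\delta_k^{-1/2}$. So (14), (17) and Markov's inequality give, on $\{\tau_j>j\}$,
$$\mathbb P_j(\tau_j<\infty)\le\sum_{k>j}\big[C_ph_{k-1}^{p/2}+\delta_k^{p/2}(z_j^p+C_p)\big].\tag{18}$$
We fix $p$ so large that this series converges.

*Step 2: becoming positive definite.* Put $\iota=\lambda_-/(\varsigma_+d^2)$ and $\psi(Y)=\frac12\|Y-\iota I\|_F^2$. Fix $R>\iota^2$, and let $\mathcal K=\{\iota^2/8\le\psi\le R+1\}$. For $K>0$, the function $F=e^{-K\psi}$ has bounded third derivatives. If $Y_k=Y\in\mathcal K$, then (13)–(15) give
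$$\mathbb E_kF(Y_{k+1})-F(Y)=h_kKF(Y)\Big[\tfrac K2\varsigma_k\|Y(Y-\iota I)\|_F^2-\Psi\Big]+o(h_k),$$
where
$$\Psi=\operatorname{tr}\big[(Y-\iota I)(A_k-\kappa Y)\big]+\tfrac14\varsigma_k\big[\operatorname{tr}Y^2+(\operatorname{tr}|Y|)^2\big],\qquad|Y|=(Y^2)^{1/2}.$$
If $Y\in\mathcal K$ and $Y(Y-\iota I)=0$, then $Y/\iota$ is an orthogonal projection other than $I$. At such points,
$$\Psi\le-\iota\lambda_-+\varsigma_+\iota^2d^2/2=-\iota\lambda_-/2 .$$
The triple $(Y,A_k,\varsigma_k)$ ranges over a compact set. Hence, for a large enough $K$, the drift of $F$ is at least $h_k/C$ throughout $\mathcal K$, for all large $k$.

Since $F$ is bounded and $\sum h_k=\infty$, the sequence leaves $\mathcal K$ a.s. Suppose that $j$ is large and $\psi(Y_j)\le R$. By optional stopping, the sequence reaches $\{\psi<\iota^2/8\}$ with conditional probability at least $p_R=e^{-KR}-e^{-K(R+1)}>0$. At such a time $i$ we have $Y_i\succeq\iota I/2$, so (18) gives $\mathbb P_i(\tau_i=\infty)\ge1/2$.

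Let $\mathcal E=\bigcup_i\{\tau_i=\infty\}$, which is an increasing union. We have shown that $\mathbb P_j(\mathcal E)\ge p_R/2$ on $\{\psi(Y_j)\le R\}$, for $j$ large in terms of $R$. By Lemma 3 and Fatou's lemma, $\liminf_j\psi(Y_j)<\infty$ a.s. Since $\mathbb P_j(\mathcal E)\to\mathbb 1_{\mathcal E}$ by Lévy's zero–one law, $\mathbb P(\mathcal E)=1$. The a.s. bound on $\hat Y_k^{-1}$ now follows from Step 1 and the Borel–Cantelli lemma.

*Step 3: the trace.* Put $x_k=\operatorname{tr}\bar H_k\,\mathbb 1\{k<\tau_j\}$. For $j\le k<\tau_j$, (16) bounds the negative part of $\operatorname{tr}\bar H_{k+1}$ by $\sqrt2x_k\|N_k\|\mathbb 1\{\|N_k\|>1/2\}$. With (6) and (14), this gives
$$\mathbb E_kx_{k+1}\le(1-w_k+k^{-2})x_k+Cw_k .$$
So $\mathbb Ex_k$ is bounded, and $x_k/\log^2k$ converges a.s. by (F1). ∎

Lemmas 4 and 2(i) imply that, almost surely,
$$\theta_k\to\theta^*,\qquad A_k\to H_*,\qquad\varsigma_k\to1.\tag{19}$$

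### A.3 Limit laws for the Hessian estimate

**Proof of Theorem 2(ii).** We first verify the stationary law of (8), which is known from [13]. The covariance operator of (8) is $M\mapsto YMY$. It is the inverse of the complete Riemannian metric $\operatorname{tr}(Y^{-1}dY\,Y^{-1}dY)$ on $\mathcal P$, and its Euclidean divergence is $(d+1)Y$. The Lebesgue density
$$\pi(Y)\propto(\det Y)^{-(d+1+2\kappa)}\exp\big(-2\operatorname{tr}(H_*Y^{-1})\big)$$
satisfies
$$\tfrac12(d+1)Y+\tfrac12Y(\nabla\log\pi)Y=H_*-\kappa Y .$$
So the generator of (8) is $f\mapsto\frac1{2\pi(Y)}\operatorname{div}\big(\pi(Y)\,Y(\nabla f)Y\big)$, and (F4) applies. Under $\pi$, the matrix $Y^{-1}$ has the stated Wishart law.

By Lemmas 3 and 4, $Y_k$ is asymptotically tight in $\mathcal P$:
$$\lim_{R\to\infty}\liminf_k\mathbb P(R^{-1}I\preceq Y_k\preceq RI)=1.$$
By (13), (14) and (19), it satisfies the hypotheses of (F3) for (8).

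Let $f$ be bounded and continuous on $\mathcal P$, and zero elsewhere. Suppose that $t_{k_n}-t_{i_n}\to\infty$, and that $U_n$ is $\mathcal F_{i_n}$-measurable and uniformly bounded. We claim that
$$\mathbb E\big[U_n(f(Y_{k_n})-\pi(f))\big]\to0.\tag{20}$$
Fix $T>0$, and choose $j_n\ge i_n$ with $t_{k_n}-t_{j_n}\to T$. Every subsequence has a further subsequence along which $(U_n,Y_{j_n})\Rightarrow(U,Y(0))$. By (F3), the expectation in (20) then tends to $\mathbb E[U(P_Tf(Y(0))-\pi(f))]$, where $P_T$ is the semigroup of (8). The possible laws of $Y(0)$ lie in a tight family that does not depend on $T$. Letting $T\to\infty$ and using (F4) proves (20).

Taking $U_n=1$ gives $Y_k\Rightarrow\pi$. By (16), also $\hat Y_k\Rightarrow\pi$. ∎

**Proof of Theorem 2(iii).** Now $t_n\asymp n^{4\gamma-1}\asymp1/s_n$.

*The first limit.* For $0<x<x'\le1$, we have $t_{\lfloor x'n\rfloor}-t_{\lfloor xn\rfloor}\to\infty$. By (20), the product of $f(Y_{\lfloor xn\rfloor})-\pi(f)$ and $f(Y_{\lfloor x'n\rfloor})-\pi(f)$ has mean tending to zero. Dominated convergence in $(x,x')$ then gives $\operatorname{Av}_{n,p}(f(Y_k))\to\pi(f)$ in $L^2$. The moment bounds of Lemma 4 and (16) extend this, by truncation, to convergence in probability for the entries of $\hat Y_k^{-1}$. The Wishart mean is $(d+1)(4H_*)^{-1}$.

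*The second limit.* Let $\tau$ be the minimum of $\tau_j$ and the first $k\ge j$ with $\|Y_k\|>t_k\log^3k$. Put $\mathcal G=\{\tau=\infty\}$. By Lemma 4, $\mathbb P(\mathcal G)\to1$ as $j\to\infty$.

Fix $j$ and a unit vector $x$. Write
$$y_k=x^TY_kx,\qquad\alpha_k=x^TA_kx,\qquad\alpha=x^TH_*x,\qquad m=\lceil n^{1/3}\rceil,\qquad T_n=t_n\log t_n .$$
Let $\sum'$ denote summation over $m\le k\le n$ with $k<\tau$. We will show that
$$\Sigma_n\equiv{\sum}'h_k\varsigma_ky_k\quad\text{satisfies}\quad\Sigma_n/T_n\to2\alpha\mathbb 1_{\mathcal G}\ \text{ in }L^1.\tag{21}$$

For these $k$, write $y_{k+1}=y_k(1+\varrho_k)$. By (13), (14) and (16),
$$|\varrho_k|\le\sqrt2\|N_k\|,\qquad\mathbb E_k\varrho_k=h_k(\alpha_k/y_k-\kappa_k),\qquad\mathbb E_k\varrho_k^2=h_k(\varsigma_k+o(1)).$$
Let $\Lambda$ be either $t_n$ or $t_n\log^4n$. Define $\phi(y)=y\log(1+\Lambda/y)$ for $y>0$, and $\phi(y)=0$ otherwise. On $(0,\infty)$, $\phi$ is increasing and concave, and
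$$\chi(y)\equiv-y^2\phi''(y)=\frac{y\Lambda^2}{(y+\Lambda)^2}\le y,\qquad|y^3\phi'''(y)|\le3y,\qquad|\phi'(y)-\log\Lambda|\le2+|\log y|,$$
$$\phi(y)\le\min\big\{\Lambda,\ \sqrt{\Lambda y},\ 1+y\log(1+\Lambda)\big\},\qquad|\phi(y(1+\varrho))-\phi(y)|\le\phi(y)|\varrho|\quad(\varrho\in\mathbb R).$$
So the second-order Taylor remainder of $\phi(y(1+\varrho))$ is $O((y+\phi(y))|\varrho|^3)$ for every real $\varrho$. Also, $(\sqrt{h_k}+|\kappa_k|)\log n\to0$ uniformly over $k\ge m$. Hence, uniformly in $k$,
$$\mathbb E_k\phi(y_{k+1})-\phi(y_k)=h_k\Big[\alpha_k\phi'(y_k)-\tfrac12\varsigma_k\chi(y_k)+o(1)(1+y_k)\Big].\tag{22}$$

Lemmas 3 and 4 bound $\mathbb E[|\log y_k|\mathbb 1\{k<\tau\}]$ uniformly in $k$. With (19) and $\log\Lambda\sim\log t_n$, this gives
$$T_n^{-1}{\sum}'h_k\alpha_k\phi'(y_k)\to\alpha\mathbb 1_{\mathcal G}\quad\text{in }L^1.\tag{23}$$
The telescoping sum $\sum'(\phi(y_{k+1})-\phi(y_k))$ lies between $-o(t_n)$ and $\Lambda$. Indeed, $0\le\phi\le\Lambda$, and $y_m\le t_m\log^3m$ when $m<\tau$.

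First take $\Lambda=t_n\log^4n$. Then $\chi(y_k)=(1+o(1))y_k$ uniformly. Summing (22), taking expectations and using (23) gives
$$\limsup_n\mathbb E\Sigma_n/T_n\le2\alpha\,\mathbb P(\mathcal G).\tag{24}$$

Next take $\Lambda=t_n$. The martingale part of the telescoping sum has variance at most
$$C\,\mathbb E{\sum}'h_k\phi(y_k)^2\le Ct_n\,\mathbb E\Sigma_n=O(t_nT_n)=o(T_n^2).$$
So (22)–(24) and $\chi(y)\le y$ give $\Sigma_n/T_n\ge2\alpha\mathbb 1_{\mathcal G}-o_P(1)$. The negative part of $\Sigma_n/T_n-2\alpha\mathbb 1_{\mathcal G}$ is bounded, so it tends to zero in $L^1$. Together with (24), this proves (21).

The factors $\varsigma_k$ can be removed from (21), because $\sup_{k\ge m}|1/\varsigma_k-1|$ is bounded and tends to zero a.s. On $\mathcal G$, the terms with $j\le k<m$ add at most $t_m^2\log^3m=o(t_n)$. Polarization in $x$ now gives
$$\mathbb 1_{\mathcal G}\,T_n^{-1}\sum_{k=j}^nh_kY_k\to2H_*\mathbb 1_{\mathcal G}\quad\text{in }L^1.\tag{25}$$
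With $r=4\gamma-1$, we have $h_k=h_1k^{r-1}$ and $T_n\sim h_1n^r\log n$. Summation by parts in $L^1$ turns (25) into
$$\mathbb 1_{\mathcal G}\,(n^p\log n)^{-1}\sum_{k=j}^nk^{p-1}Y_k\to2\Big(1-\frac{p-r}p\Big)H_*\mathbb 1_{\mathcal G}=\frac{2r}pH_*\mathbb 1_{\mathcal G}.$$
By (16), the same holds for $\hat Y_k$. The finitely many terms with $k<j$ are negligible. Letting $j\to\infty$ completes the proof. ∎

### A.4 Limit laws for the iterate

**Proof of Theorem 1.** Positive definiteness follows from Theorem 2(i) or Lemma 4. It remains to verify (10) with $\rho_0=\rho$.

If $\gamma<1/4$, then (5) and Theorem 2(i) give $\beta_k=O(k^{-2\gamma})$ and $\mathbb E_k\|\hat g_k\|^2=O(k^{2\gamma})$ a.s. This suffices.

If $\gamma\ge1/4$, then $c_k^2/s_k\propto k^{-2\gamma_*}$. By (5), (19) and Lemma 4, a.s. for every $p>0$,
$$\beta_k=O(k^{-2\gamma_*+p}),\qquad\mathbb E_k\|\hat g_k\|^2=O(k^{2\gamma_*}\|\hat Y_k\|).$$
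Moreover, $\sum k^{-1-p}\|\hat Y_k\|<\infty$ a.s. For $\gamma=1/4$ this follows from Lemma 4. For $\gamma>1/4$ it follows by summing the $L^1$ bound from (25) over dyadic blocks. So (10) holds. ∎

**Proof of Theorem 3.** In both regimes, $b_k\propto k^{-2\gamma_*}$. By Theorem 2 and (3), for every $p>0$, in probability,
$$\operatorname{Av}_{n,p}\Big(\frac{c_k^2\hat H_k^{-1}}{b_k}\Big)\to H_*^{-1},\qquad\frac1{v_n}\operatorname{Av}_{n,p}\Big(\Big(\frac nk\Big)^{2\gamma_*}\frac{\sigma^2\hat H_k}{2c_k^2}\Big)\to H_*.\tag{26}$$
The summands are positive definite, so taking traces in (26) also controls the error terms of (7).

Work in an eigenbasis of $H_*$, with eigenvalues $\lambda_i$, and use (11). Apply the first limit in (26) to coordinate $i$, with $p=a\lambda_i-2\gamma_*>0$. It shows that the bias sum equals $b_n(\mu+o_P(1))$.

Apply the second limit to entry $(i,l)$, with $p=a\lambda_i+a\lambda_l-1+2\gamma_*$. It shows that the summed conditional covariances of the noise terms equal $(v_n/n)(B+o_P(1))$.

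For the fourth moments, put $x_{n,k}=k^{-2}(k/n)^{2a_*}\|\hat H_k\|/c_k^2$. By (26), $\sum_{k\le n}x_{n,k}=O_P(v_n/n)$. Since $2a_*>1$, $2\gamma<1$ and $\|\hat H_k\|=O(\log^2k)$, we have $\max_{k\le n}x_{n,k}=O(1/n)$ a.s. By (5), the summed conditional fourth moments are therefore
$$O\Big(\sum_kx_{n,k}^2\Big)=O_P(v_n/n^2)=o_P\big((v_n/n)^2\big).$$
So (F2) applies. Finally, the remainder in (11) is $o(\max(b_n,\sqrt{v_n/n}))$, and it can be absorbed into $\mu_n$ or $\zeta_n$. ∎

**Proof of Theorem 3′.** Put $\zeta_k=k^{1/4}e_k$. In (11), the bias sum is $o(n^{-1/4})$ a.s. The summed conditional covariances of the noise terms are $O_P(n^{-1/2})$, by (5) and the trace bound of Lemma 4. So $\zeta_k$ is tight by (F2).

Apply (F3) to $(\zeta_k,Y_k)$ on $\mathbb R^d\times\mathcal P$, with time steps $1/k$. Since $h_k=w/(\kappa k)$, the second component converges to $X(t)=Y(wt/\kappa)$. By (7), the first converges to a solution of
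$$d\zeta=-\Gamma\zeta\,dt+\frac{a\tilde c}{\sqrt{2w}}X^{1/2}\,dW',$$
where $W'$ is standard Brownian motion in $\mathbb R^d$.

The motions $W'$ and $W$ are independent. Indeed, the leading noise terms of the two increments are linear in $u_k$ and in $S_k$, respectively. Their scalar noise factors have conditional covariance $-2\sigma^2+o(1)$, uniformly in $(u_k,\tilde u_k)$, and $\mathbb E[u_k\otimes S_k]=0$.

Start the approximation at $j_n=\lfloor ne^{-T}\rfloor$. By Theorem 2(ii), $X$ is stationary. Every subsequential limit of $\zeta_n$ then has the form $e^{-T\Gamma}\zeta(0)+I_T$, where $\zeta(0)$ is tight uniformly in $T$. Given $X$, the stochastic integral $I_T$ is centered normal with covariance
$$\frac{a^2\tilde c^2}{2w}\int_0^Te^{-t\Gamma}X(T-t)e^{-t\Gamma}dt .$$
By reversibility, we may replace $X(T-t)$ with $X(t)$. Since $\mathbb EX(t)=H_*/\kappa$ is finite, letting $T\to\infty$ gives the stated limit.

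Each quadratic form $y=x^TYx$ of (8) solves a linear scalar equation $dy=(x^TH_*x-\kappa y)\,dt+y\,dW''$, for a scalar Brownian motion $W''$. In an eigenbasis of $H_*$, it follows that $\mathbb E[\mathbf B_{11}\mid Y(0)]$ is a nonconstant affine function of $Y_{11}(0)$. So $\mathbf B_{11}$ is not constant. A centered normal mixture with nonconstant variance is not normal. ∎

**Proof of Remark 1.** For quadratic $L$, we have $\beta_k=0$ and $\mathbb E_kG_k=H_*$. Hence $\mathbb E\bar H_k\to H_*$. The observation noise alone gives $\mathbb E_k\|\xi_k\|^2\ge\operatorname{tr}\hat H_k/(Cc_k^2)$, and $\hat H_k\succeq\bar H_k$. So, for large $k$,
$$\mathbb E\|e_{k+1}\|^2\ge(1-C/k)\,\mathbb E\|e_k\|^2+k^{2\gamma-2}/C .$$
Iterating from $\lfloor n/2\rfloor$ to $n$ gives the claim. ∎

**Proof of Theorem 4.** The conditional means in Lemma 1 are unchanged under A.3′. Differencing $\ell(\cdot,\omega_k)$ directly gives
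$$\|\hat g_k\|^2\le C(1+\|e_k\|^2)\|\hat H_k\|\|\hat H_k^{-1}\|,\qquad\|G_k\|\le C\|\hat H_k\|\|\hat H_k^{-1}\|.$$
Since $\|\hat H_k^{-1}\|\le Ck^\nu$, the bounds (5) still hold, and $\|G_k\|_F^2\le Ck^{2\nu}(1+\|\bar H_k\|_F^2)$. The proof of Theorem 2(i) now applies with $2\nu<1$ in place of $4\gamma$. It gives $\hat H_k\to H_*$ and $\theta_k\to\theta^*$ a.s.

Consequently, $\beta_k=O(k^{-2\gamma})$ and $\mathbb E_k\|\hat g_k\|^2=O(1)$ a.s. Since $2\gamma>1/2$, (11) holds with $\rho_0=1/2$, and its bias sum is $o(n^{-1/2})$. The summed conditional covariances of its noise terms are $O(1/n)$ a.s. By (F2), $e_n=O_P(n^{-1/2})$. ∎
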